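\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ep}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}

\title{Exact samplers with linear expected cost for local, detectable, discretized SDEs with small noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study data assimilation for time-discretized stochastic differential equations (SDEs) with $D$ components and $N$ time steps. Importance samplers built on the most likely path can be very efficient as the noise tends to zero, but at a fixed noise level their weight variance can grow exponentially with $D$. We show that the weights can be removed altogether. Suppose the drift and the observations are local on a graph of polynomial growth, are Lipschitz with Lipschitz gradients, and satisfy a global detectability condition. Then, for a fixed time step and for all noise levels below a threshold independent of $D$ and $N$, an online algorithm produces independent, exact samples of the conditioned path. On average over data from the model, it needs $O(DN)$ real-arithmetic operations to assimilate the data, and then $O(1)$ operations per sampled coordinate. The dynamics may be chaotic, and the target may have exponentially many modes. Under the same assumptions, correlations in the target decay exponentially, on average over the data and uniformly in $D$ and $N$.
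\end{abstract}

\section{Introduction}

Let $X_t\in\R^D$ solve the stochastic differential equation (SDE)
\begin{equation}\label{eq:sde}
 dX_t=f(X_t)\,dt+\sqrt{\ep}\,\sigma\,dB_t ,
\end{equation}
and suppose that parts of the state are measured at a sequence of times, with errors of size $\sqrt\ep$. Data assimilation asks for the distribution of the path given the measurements. In geophysical problems the components of $X_t$ are values of a field on a grid, each component interacts with its neighbors, and $D$ is very large.

When $\ep$ is small, it is natural to sample near the most likely path and to correct the error with importance weights. Vanden-Eijnden and Weare \cite{VW12,VW13} found conditions under which the relative variance $Q$ of such weights vanishes with $\ep$. Leach, Lin and Morzfeld \cite{LLM}, building on \cite{GLM}, studied two samplers of this kind, the linear map and the dynamic linear map. Their formal expansions give $Q=O(\ep)$, and $Q=O(\ep^2)$ after symmetrization. That analysis assumes a unimodal target and a fixed final time, and it leaves open what happens when $D$ is large.

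In an application the noise level is given, and it is $D$ and the number $N$ of time steps that grow. In this order of limits importance weights typically collapse \cite{SBM}, and symmetrization does not prevent it (Section~\ref{sec:example}). The small-noise picture itself also breaks down, because events of probability $e^{-c/\ep}$ now occur at a positive fraction of the grid points. Typical sample paths leave the range of the gaussian approximation in many places. Typical data contain many outliers, and each outlier can split the target into several modes.

This paper shows that small noise nevertheless makes the problem tractable in every dimension. We consider local, globally Lipschitz, detectable systems, discretized with a fixed time step. For $\ep$ below a threshold that does not depend on $D$ or $N$, we sample the conditional distribution \emph{exactly}, so that $Q=0$. The expected cost of a path is $O(DN)$, the same order as simulating the model once without any data. The algorithm is not given the most likely path and does not compute it.

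The closest rigorous results in filtering concern other regimes. Rebeschini and van Handel \cite{RvH} proved dimension-free error bounds for a block particle filter. Their filter is biased, and its local transition densities must be close to constant, which is a large-noise condition. They also showed that in infinite dimensions filter stability can fail when the observations are accurate \cite{RvH2}. Tong, Morzfeld and Marzouk \cite{TMM} obtained dimension-independent convergence of local Markov chains under block-wise log-concavity, which our targets need not have. Exact sampling of conditioned paths was studied in \cite{ACDR}, with attention to the length of the path rather than the dimension of the state.

Our method uses several known tools. The separation of small and large fields comes from constructive field theory \cite{GJ}, the auxiliary variables are of the type in \cite{ES}, and rare strong interactions were treated by percolation in \cite{DKP}. Exact samplers for systems of weakly interacting clusters appear in \cite{FFG,BCP,CCLZ}. We take percolation proposals from \cite{BCP}, and recursive rejection from \cite{Huber,AJ,CCLZ}. The cost bounds for these samplers assume uniformly small interactions or uniform spatial mixing, and neither is available here. The new steps are an inequality that limits the effect of an outlier to an arbitrarily small power of its inverse probability (Lemmas~\ref{lem:key} and \ref{lem:accuracy}), and a recursion in which each outlier is charged a bounded number of times (Lemma~\ref{lem:cluster}).

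\paragraph{Paper organization.}
Section~\ref{sec:results} gives the assumptions and the theorems. Section~\ref{sec:background} fixes notation and shows by example why the linear map fails in high dimensions. In Section~\ref{sec:llm} we construct a local linear map, and in Section~\ref{sec:exact} we remove its weights and prove the theorems. Section~\ref{sec:examples} checks the assumptions for several models, and Section~\ref{sec:conclusion} lists open problems.

\section{Problem statement and summary of results}\label{sec:results}

We index the components by the $D$ nodes of a connected graph $I$. The discretized SDE and its observations are
\begin{equation}\label{eq:model}
 X_n=X_{n-1}+\dt\,f(X_{n-1})+\sqrt{\ep\,\dt}\;\sigma\,\xi_n,\qquad
 Y_n=m_n(X_n)+\sqrt\ep\,\eta_n,\qquad n\ge1 .
\end{equation}
Here $X_0=x_0$ is known, $m_n:\R^D\to\R^D$, and the $\xi_n,\eta_n$ are independent standard gaussian vectors. If nothing is measured at node $i$ at step $n$, we set $m_{n,i}\equiv0$.

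A \emph{site} is a pair $v=(n,i)$, and a path is a vector $x$ indexed by $V_N=\{1,\dots,N\}\times I$. Given data $y$, the residual of $x$ at a site is
\[
 R_{n,i}(x)=\left(\frac{x_{n,i}-x_{n-1,i}-\dt\,f_i(x_{n-1})}{\sigma\sqrt{\dt}},\;\; y_{n,i}-m_{n,i}(x_n)\right)\in\R^2 .
\]
The \emph{target distribution}, the law of $X_{1:N}$ given $Y_{1:N}=y_{1:N}$, has density
\begin{equation}\label{eq:target}
 p_N(x)\propto\exp\big(-\|R(x)\|^2/(2\ep)\big).
\end{equation}
All vector norms are Euclidean. We assume that the following hold for some $K\ge2$ and $d\ge1$.
\begin{itemize}
\item[(A1)] \emph{Locality.} The functions $f_i$ and $m_{n,i}$ depend only on the components at $i$ and its neighbors. Every ball of radius $k\ge1$ in $I$ has at most $Kk^d$ nodes.
\item[(A2)] \emph{Regularity.} We have $K^{-1}\le\sigma\sqrt{\dt}\le K$. The functions $\dt\,f_i$ and $m_{n,i}$, and their gradients, are $K$-Lipschitz.
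\item[(A3)] \emph{Detectability.} For every $N$ and all $x,x'\in\R^{V_N}$, we have $\|x-x'\|\le K\|R(x)-R(x')\|$.
\end{itemize}
None of these involves $y$ or $\ep$. Assumption (A3) says that two paths driven by similar noise and producing similar measurements are close. It is an $\ell^2$ form of incremental input/output-to-state stability \cite{SW}, and it does not require the dynamics to be stable.

We measure cost by counting real-arithmetic operations. Elementary functions, comparisons, memory accesses, uniform and normal random draws, and evaluations of one $f_i$ or $m_{n,i}$ or its gradient each count as one operation. For $S\subset V_N$, let $p_N^S$ be the marginal of $p_N$ on the coordinates in $S$.

\begin{theorem}[Exact sampling at linear cost]\label{thm:main}
Assume \textup{(A1)--(A3)}. There are $\ep_0>0$ and $C_*<\infty$, depending only on $K$ and $d$, such that for $0<\ep\le\ep_0$ there is an algorithm with the following properties. It consists of a deterministic update, run when each $y_n$ arrives, and a randomized sampler.
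\begin{itemize}
\item[(a)] For every data sequence, every update terminates. After the $N$th update, the sampler can be called with any $S\subset V_N$. It halts almost surely and returns a sample with law exactly $p_N^S$. Repeated calls give independent samples.
\item[(b)] If the data are generated by \eqref{eq:model}, the first $N$ updates have total expected cost at most $C_*DN$. For each fixed $S$, a call of the sampler has expected cost at most $C_*|S|$.
\end{itemize}
\end{theorem}

Thus a whole path costs $O(DN)$, which is the optimal order. A sample from the filtering distribution of $X_N$ costs $O(D)$, however large $N$ is, and a sample of one coordinate costs $O(1)$. The table compares this with the methods of \cite{LLM}. The small-noise orders are the formal results of that paper, and the last column refers to the example in Section~\ref{sec:example}.
\begin{center}
\begin{tabular}{l|c|c}
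Method & $Q$ as $\ep\to0$ & $Q$ as $D\to\infty$, $\ep\le\ep_0$ fixed\\\hline
\textbf{Linear map, dynamic linear map} & $O(\ep)$ & at least exponential\\
\textbf{Their symmetrizations} & $O(\ep^2)$ & at least exponential\\
\textbf{Sampler of Theorem~\ref{thm:main}} & $0$ & $0$
\end{tabular}
\end{center}

Localization methods in data assimilation rest on the premise that distant parts of the target are nearly independent. Our construction proves this premise in the present setting.

\begin{theorem}[Decay of correlations]\label{thm:decay}
Assume \textup{(A1)--(A3)}, let $0<\ep\le\ep_0$, and let the data be generated by \eqref{eq:model}. There are $c_*>0$ and $C_*<\infty$, depending only on $K$ and $d$, such that for all fixed disjoint $S,S'\subset V_N$,
\[
 \E\,\big\|p_N^{S\cup S'}-p_N^S\otimes p_N^{S'}\big\|_{\rm TV}\le C_*|S|\,e^{-c_*\dist(S,S')} .
\]
Here $\dist((n,i),(n',i'))=\max\{|n-n'|,\dist_I(i,i')\}$.
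\end{theorem}

The bound does not depend on $|S'|$. Taking $S'$ to be a whole earlier time slice shows that local marginals of the filter forget the past at a rate independent of $D$.

\paragraph{Notes.}
\begin{enumerate}
\item Interactions of any bounded range, and several variables per grid point, are covered by adding edges and nodes to $I$.
\item The constant $K$ depends on $\dt$. We make no claim about the limit $\dt\to0$.
\item Assumption (A3) allows modes created by outliers. It excludes systems in which distant paths, driven by the same noise level, routinely give the same measurements.
\item The constants from our proof are far from practical. The theorems are about how cost and accuracy scale with $D$ and $N$.
\end{enumerate}

\section{Background}\label{sec:background}

From now on $\ep\le1$, and paths are measured in units of $\sqrt\ep$. That is, we put $r(x)=\ep^{-1/2}R(\ep^{1/2}x)$ and write $X$ for the rescaled true path. The target is then proportional to $e^{-F}$, where
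\[
 F(x)=\tfrac12\|r(x)\|^2 .
\]
For data from the model, $r_v(X)=\zeta_v:=(\xi_{n,i},\eta_{n,i})$.

Write $V=V_N$ and $V_\infty=\bigcup_NV_N$. Let $B(v,k)$ be the ball of radius $k$ in $V$, and let $S^{[k]}=\bigcup_{v\in S}B(v,k)$. Balls of radius $k\ge1$, in $V$ or in $V_\infty$, have at most $3Kk^{d+1}$ sites. For numbers $c_v$ attached to sites, $c(S)$ means $\sum_{v\in S}c_v$.

The residual $r_v$ depends only on the coordinates in $B(v,1)$. After replacing $K$ by a larger constant that depends only on $K$, we may assume that $\nabla r_v$ is $K\sqrt\ep$-Lipschitz and that
\begin{equation}\label{eq:bilip}
 K^{-1}\|z\|\le\|r(x+z)-r(x)\|\le K\|z\|\qquad\text{for all }x,z .
\end{equation}
Given a reference path $\phi$, let $e_v=|r_v(\phi)|^2$. If $z$ is supported in $S$, then $r(\phi+z)-r(\phi)$ is supported in $S^{[1]}$. Expanding the square and using Young's inequality gives
\begin{equation}\label{eq:coercive}
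 F(\phi+z)-F(\phi)\ge\frac{\|z\|^2}{4K^2}-e(S^{[1]}).
\end{equation}

The letter $C$ denotes constants that depend only on $K$ and $d$, and not on the parameters $\alpha,L,\tau,\ell$ introduced below. Constants $C_*$ and $c_*$ may also depend on those parameters, which will in the end be fixed in terms of $K$ and $d$.

\subsection{Linear map and symmetrization}

The linear map \cite{GLM,LLM} takes $\phi$ to be a minimizer of $F$ and proposes $\phi+(\nabla^2F(\phi))^{-1/2}u$, with $u$ standard gaussian. Its weight $W$ is the ratio of the target and proposal densities, and $Q=\Var W/(\E W)^2$. The dynamic linear map repeats this construction after each time step. Symmetrization replaces $W$ by the average of the weights for $u$ and $-u$. Weights are nonnegative, so the relative variance $Q_s$ after symmetrization satisfies
\begin{equation}\label{eq:sym}
 1+Q_s\ge(1+Q)/2 .
\end{equation}

\subsection{A multimodal example}\label{sec:example}

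Take one step of \eqref{eq:model} on a ring, with $x_0=0$, $\dt\,f(x)=-x$, $\sigma\sqrt{\dt}=1$ and $m_{n,i}(x)=\cos x_i$. The first component of $R_{n,i}$ is $x_{n,i}$, so (A1)--(A3) hold uniformly in $D$. In the original units, $p_1$ is a product of the factors
\[
 \exp\Big(-\frac{x_i^2+(y_i-\cos x_i)^2}{2\ep}\Big).
\]
Each factor is even, and it has a strict local minimum at $0$ when $y_i<0$. That event has positive probability for every $\ep>0$. Hence, with probability tending to one, the number of most likely paths is exponential in $D$.

For $N=1$ the two linear maps coincide, and they draw independent gaussian coordinates. Thus $1+Q=\prod_i(1+Q_i)$, where $Q_i$ is at least the infimum of the $\chi^2$ divergence of the $i$th factor from a gaussian. These lower bounds are positive, independent and identically distributed. So $Q$ grows at least exponentially in $D$, and by \eqref{eq:sym} so does $Q_s$.

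\section{Local linear map}\label{sec:llm}

We change the linear map in two ways. The most likely path is replaced by a path that cannot be improved much on any ball of a fixed radius. The inverse square root of the Hessian is replaced by a matrix of finite range.

\subsection{Settled paths}

For an integer $L\ge1$, define the local misfit of $\phi$ by
\[
 \bar e_v=1+\sum_{w\in B(v,L+1)}2^{-\dist(v,w)}e_w .
\]
Note that $e(S^{[1]})\le2\bar e(S)$. Given $\tau>0$, we say that $\phi$ is \emph{settled at $v$} if
\begin{equation}\label{eq:settled}
 F(\phi+z)\ge F(\phi)-\tau\bar e_v\qquad\text{for all $z$ supported in }B(v,L).
\end{equation}
It is \emph{settled} if this holds at every site. The first lemma extends this property to perturbations with arbitrary support. Unlike in \eqref{eq:coercive}, the coefficient of the misfit can be made as small as we wish.

\begin{lemma}\label{lem:key}
For $0<\alpha\le1/(8K^2)$ there is $L=L(\alpha,K,d)$ with the following property. If $\tau\le\alpha$ and $\phi$ is settled, then for every $S$ and every $z$ supported in $S$,
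\begin{equation}\label{eq:key}
 F(\phi+z)-F(\phi)\ge\alpha\|z\|^2-20K^2\alpha\,\bar e(S).
\end{equation}
\end{lemma}

\begin{proof}
We cut $z$ into pieces by the standard ball-growing argument. Put $a=\alpha/(2K^2)$, choose an integer $k_0\ge1$ with $(1+a^2)^{k_0}>3K(2k_0)^{d+1}$, and let $L=2k_0$.

Take a site $v$ where $|z_v|$ is largest, and let $n_k$ be the sum of $z_w^2$ over $B(v,2k)$. Since $n_{k_0}\le|B(v,2k_0)|\,n_0$, there is $k<k_0$ with $n_{k+1}\le(1+a^2)n_k$. Keep the restriction of $z$ to $B(v,2k)$ as a piece, and put its restriction to $B(v,2k+2)\setminus B(v,2k)$ into a remainder. Set $z$ to zero on $B(v,2k+2)$, and repeat until nothing is left. This gives
\[
 z=\sum_jz^j+z',\qquad\|z'\|\le a\|z\| .
\]
The piece $z^j$ is supported in $B(v_j,L)$, and the centers $v_j\in S$ are distinct. Supports of different pieces are at distance at least $3$, so no residual is affected by two pieces. By \eqref{eq:settled},
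\[
 F(\phi+z-z')-F(\phi)=\sum_j\big(F(\phi+z^j)-F(\phi)\big)\ge-\tau\bar e(S).
\]
Adding $z'$ changes the residuals only on $S^{[1]}$, and by at most $Ka\|z\|$ in norm. Hence
\[
 F(\phi+z)-F(\phi+z-z')\ge-\big(e(S^{[1]})^{1/2}+K\|z\|\big)Ka\|z\|\ge-\alpha\|z\|^2-\alpha e(S^{[1]}).
\]
It follows that $F(\phi+z)-F(\phi)\ge-\alpha\|z\|^2-3\alpha\bar e(S)$. Multiply this inequality by $1-8K^2\alpha$, multiply \eqref{eq:coercive} by $8K^2\alpha$, and add.
\end{proof}

We always take $L$ as in Lemma~\ref{lem:key} and $\tau\le\alpha$. The next lemma, an estimate of Caccioppoli type, bounds the misfit and the error of any settled path by the true noise nearby.

\begin{lemma}\label{lem:accuracy}
There are $\alpha_0\in(0,1/(8K^2)]$, $\theta>0$ and $C\ge1$, depending only on $K$ and $d$, with the following property. If $\alpha\le\alpha_0$ and the data are generated by \eqref{eq:model}, then for every $N$, every settled path and every $v\in V_N$,
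\begin{equation}\label{eq:accuracy}
 \bar e_v+|X_v-\phi_v|^2\le\hat e_v:=C\sum_{w\in V_\infty}e^{-\theta\dist(v,w)}\big(1+|\zeta_w|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Let $z=X-\phi$ and $\psi_w=e_w+z_w^2$. For $k\ge0$ put $B_k=B(v,k)$ and $\Sigma_k=\{w:|\dist(v,w)-k|\le2\}$. Let $z^k$ be $z$ restricted to $B_k$.

The residual $r_w(\phi+z^k)$ equals $\zeta_w$ if $\dist(v,w)\le k-1$, and it equals $r_w(\phi)$ if $\dist(v,w)\ge k+2$. Over the remaining sites, the sum of $|r_w(\phi+z^k)-r_w(\phi)|^2$ is at most $C\psi(\Sigma_k)$. Using \eqref{eq:bilip} for the second line, we obtain
\begin{align*}
 2\big(F(\phi+z^k)-F(\phi)\big)&\le|\zeta|^2(B_k)-e(B_k)+C\psi(\Sigma_k),\\
 \|z^k\|^2&\le C\big(|\zeta|^2(B_k)+e(B_k)+\psi(\Sigma_k)\big).
\end{align*}
By Lemma~\ref{lem:key}, the left side of the first line is at least $-C\alpha\bar e(B_k)$. Therefore
\[
 \psi(B_k)\le C\big(|\zeta|^2(B_k)+\psi(\Sigma_k)+\alpha\bar e(B_k)\big).
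\]
Let $0<\theta\le1/2$ and $\omega_w=e^{-\theta\dist(v,w)}$. Multiply by $(1-e^{-\theta})e^{-\theta k}$ and sum over $k\ge0$. A site $w$ receives total weight $\omega_w$ from the balls $B_k$, and at most $14\theta\omega_w$ from the shells $\Sigma_k$. Since $e^{1/2}<2$, we also have $\sum_w\omega_w\bar e_w\le C\sum_w\omega_w(1+e_w)$. Thus
\[
 \sum_w\omega_w\psi_w\le C\sum_w\omega_w\big(1+|\zeta_w|^2\big)+C(\theta+\alpha)\sum_w\omega_w\psi_w ,
\]
where $C$ does not depend on $\theta$, $\alpha$ or $L$. The sums are finite, so for small $\theta$ and $\alpha_0$ the last term can be absorbed on the left. Finally, $\bar e_v+z_v^2\le1+\sum_w\omega_w\psi_w$.
\end{proof}

Put $\hat h_v=21K^4\hat e_v$. For a finite set $\Gamma\subset V_\infty$ we can write $\hat h(\Gamma)=\sum_wc_w(1+|\zeta_w|^2)$, with $0\le c_w\le C$ and $\sum_wc_w\le C|\Gamma|$. The $\zeta_w$ are independent, and $\E e^{t(1+|\zeta_w|^2)}\le e^{5t}$ for $0\le t\le1/4$. So there is $\kappa_0(K,d)>0$ such that
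\begin{equation}\label{eq:moment}
 \E\exp\big(12\kappa\,\hat h(\Gamma)\big)\le e^{|\Gamma|}\qquad\text{for }0<\kappa\le\kappa_0 .
\end{equation}
We now fix
\[
 \alpha=\min\{\alpha_0,K^2\kappa_0\},\qquad\kappa=\alpha/K^2,\qquad L=L(\alpha,K,d).
\]
The tolerance $\tau\le\alpha$ will be chosen in Section~\ref{sec:smallnoise}.

\subsection{Computing a settled path online}

A single site can be tested at bounded cost. By \eqref{eq:coercive}, any $z$ supported in $B(v,L)$ that lowers $F$ satisfies $\|z\|^2\le2^{L+3}K^2\bar e_v$. On this ball, $z\mapsto F(\phi+z)$ has Lipschitz constant at most $C_*\bar e_v^{1/2}$. The ball has dimension at most $C_*$. So a fixed net of at most $C_*$ points, scaled by $\bar e_v^{1/2}$, finds the minimum value to within $\tau\bar e_v/2$. Either some point of the net lowers $F$ by more than $\tau\bar e_v/2$, or $\phi$ is settled at $v$. Algorithm~\ref{alg:update} repeats this test.

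\begin{algorithm}[tb]
\nl Choose the new slice $\phi_N$ so that the first component of every $r_{N,i}(\phi)$ is zero\;
\nl Queue all sites within distance $L+2$ of the new slice\;
\While{the queue is not empty}{
\nl Remove a site $v$ from the queue and search the net at $v$\;
\nl If a net point $z$ lowers $F$ by more than $\tau\bar e_v/2$, replace $\phi$ by $\phi+z$ and queue $B(v,2L+2)$\;
}
\caption{Path update on arrival of $y_N$}\label{alg:update}
\end{algorithm}

\begin{lemma}\label{lem:update}
For all data, Algorithm~\ref{alg:update} terminates with a settled path. For data generated by \eqref{eq:model}, its first $N$ runs have total expected cost at most $C_*DN$.
\end{lemma}

\begin{proof}
Whether $\phi$ is settled at $v$ depends only on the path and the data in $B(v,L+2)$. So, between passes through the loop, $\phi$ is settled at every site outside the queue. Each move lowers $F\ge0$ by at least $\tau/2$, which proves termination.

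Line~1 leaves the old residuals unchanged. The new slice is the noise-free forecast from $\phi_{N-1}$, so by (A1) and (A2) line~1 raises $F$ by at most
\[
 C\big(\|X_{N-1}-\phi_{N-1}\|^2+\|\xi_N\|^2+\|\eta_N\|^2\big).
\]
The previous path was settled, so by Lemma~\ref{lem:accuracy} this has mean at most $CD$. The expected number of moves in $N$ runs is therefore at most $CDN/\tau$. Each move causes at most $C_*$ tests, and each new slice causes at most $C_*D$ tests.
\end{proof}

For $v\in V_N$, let $h_v$ be the least integer that is at least $20K^4\bar e_v$ for all the settled paths produced since site $v$ appeared. Put $h_v=0$ outside $V_N$. Then $h_v\ge1$ on $V_N$, and $h_v$ never decreases as data arrive. For data from the model, $h_v\le\hat h_v$ at all times.

\subsection{Small-noise analysis}\label{sec:smallnoise}

Let $\phi$ be the current settled path, let $T=\nabla r(\phi)$, and let $H=T^{\mathsf T}T$. By \eqref{eq:bilip}, the spectrum of $H$ lies in $[K^{-2},K^2]$. Also $H_{vw}=0$ if $\dist(v,w)>2$. Truncating the binomial series for $H^{-1/2}$ gives the symmetric matrix
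\[
 A=K^{-1}\sum_{j=0}^{\ell}\binom{2j}{j}4^{-j}\big(\Id-K^{-2}H\big)^j .
\]
It has range $2\ell$, its spectrum lies in $[K^{-1},K]$, and $\|AHA-\Id\|\le C(1-K^{-4})^\ell$. The \emph{local linear map} is the change of variables $x=\phi+Au$. It turns the target into the density proportional to $e^{-G(u)}$, where $G(u)=F(\phi+Au)-F(\phi)$.

Put $\rho=4\ell+2$, and let $\|u\|_v$ be the norm of $u$ restricted to $B(v,\rho)$.

\begin{lemma}\label{lem:whiten}
We have $G(u)=\frac12\|u\|^2+\sum_vU_v(u)$. Each $U_v$ depends only on the coordinates in $B(v,\rho)$, vanishes at $0$, and can be evaluated at cost $C_*$. Moreover,
\begin{align}
 \|\nabla U_v(u)\|&\le\delta\big(h_v+\|u\|_v^2\big),\qquad \delta=C\big(\sqrt\tau+(1-K^{-4})^\ell+\sqrt\ep\big),\label{eq:grad}\\
 G(u)&\ge\kappa\|u\|^2-\kappa h(\Lambda^{[\rho]})\qquad\text{if $u$ is supported in }\Lambda.\label{eq:lower}
\end{align}
\end{lemma}

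\begin{proof}
Write $z=Au$ and $q_v(z)=r_v(\phi+z)-r_v(\phi)-(Tz)_v$. Expanding $F$ gives the decomposition, with
\[
 U_v(u)=\partial_vF(\phi)\,z_v+\tfrac12u_v\big((AHA-\Id)u\big)_v+\Big[\big(r_v(\phi)+(Tz)_v\big)\cdot q_v(z)+\tfrac12|q_v(z)|^2\Big].
\]
The matrix entries needed here can be computed from $\phi$ on a ball of bounded radius. We bound the gradients of the three terms in turn.

Changing only the coordinate $\phi_v$, by $t$, changes $F$ by at most $t\,\partial_vF(\phi)+Ct^2\bar e_v$. Taking $t=\pm\sqrt\tau$ in \eqref{eq:settled} gives $|\partial_vF(\phi)|\le C\sqrt\tau\,\bar e_v$. So the first term has gradient at most $C\sqrt\tau\,h_v$. The second has gradient at most $\|AHA-\Id\|\,\|u\|_v$.

For the third, let $\bar z$ be $z$ restricted to $B(v,1)$, so that $\|\bar z\|\le K\|u\|_v$. We have
\[
 |q_v|\le K\sqrt\ep\,\|\bar z\|^2,\qquad\|\nabla q_v\|\le K\sqrt\ep\,\|\bar z\|,\qquad|(Tz)_v+q_v|\le K\|\bar z\| .
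\]
So the bracket has gradient at most $C\sqrt\ep\,(e_v+\|u\|_v^2)$. Since $h_v\ge\bar e_v\ge1+e_v$, this proves \eqref{eq:grad}.

Finally, \eqref{eq:lower} follows from Lemma~\ref{lem:key}, because $Au$ is supported in $\Lambda^{[\rho]}$ and $\|Au\|\ge\|u\|/K$.
\end{proof}

We can now fix the remaining parameters. Let $J=\lceil3K(2\rho)^{d+1}\rceil$, which bounds the size of a ball of radius $2\rho$. Define $b$, $\beta$, $M$ and $\delta_1$ by
\begin{equation}\label{eq:parameters}
 e^{3\kappa b}=12J,\qquad\beta=\frac{e^{-6\kappa b}}{512J},\qquad
 2J\kappa^{-1/2}e^{-\kappa M^2/4}=(\beta/4)^J,\qquad\delta_1=\frac{\kappa\beta}4 .
\end{equation}
Then $M\ge1$ and $\delta_1\le\kappa/(4J)$. We require
\begin{equation}\label{eq:small}
 2\big(M\sqrt J\big)^3\,\delta\le\delta_1 .
\end{equation}
The numbers $J$, $M$ and $1/\delta_1$ grow at most polynomially in $\ell$, while $(1-K^{-4})^\ell$ decays exponentially. So we can choose first $\ell$, and then $\tau$ and $\ep_0$, such that \eqref{eq:small} holds for all $\ep\le\ep_0$. These choices depend only on $K$ and $d$. This is the only place where $\ep$ has to be small.

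\section{Removing the weights}\label{sec:exact}

By Lemma~\ref{lem:whiten}, the local linear map has one weight factor $e^{-U_v}$ per site. Most factors are close to $1$, but their product is not. We now concentrate the effect of the weights on a sparse random set of sites, and sample that set exactly.

\subsection{Open sites and clusters}

Let $\gamma(dt)=e^{-t^2/2}dt\big/\!\int_{-M}^Me^{-s^2/2}ds$. Its restriction to $[-M,M]$ is a probability measure, which we call $\mu$. Given $u$, let $\Lambda=\{w:|u_w|>M\}$, and let $u'$ be $u$ restricted to $\Lambda$ and extended by zero. We have $\|u-u'\|_v\le M\sqrt J$. Integrating \eqref{eq:grad} along the segment from $u'$ to $u$ and using \eqref{eq:small} gives
\begin{equation}\label{eq:Udiff}
 |U_v(u)-U_v(u')|\le M\sqrt J\,\delta\big(h_v+JM^2+\|u'\|_v^2\big)\le\delta_1\big(h_v+\|u'\|_v^2\big).
\end{equation}
Let $\chi_v(u)$ be the indicator that $B(v,\rho)\cap\Lambda=\emptyset$, and put
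\[
 g_v(u)=e^{\delta_1h_v-U_v(u)}-\chi_v(u).
\]
If $\chi_v(u)=1$, then $|U_v(u)|\le\delta_1h_v$ by \eqref{eq:Udiff}. Hence $g_v\ge0$ everywhere.

Consider a random set $\Gamma\subset V$ of \emph{open} sites and a random vector $u$, with joint law proportional to
\begin{equation}\label{eq:joint}
 \prod_{v\in\Gamma}g_v(u)\prod_{v\notin\Gamma}\chi_v(u)\prod_{w\in V}\gamma(du_w).
\end{equation}
Summing over $\Gamma$ shows that $u$ has density proportional to $e^{-G(u)}$. It therefore suffices to sample \eqref{eq:joint}.

The second product in \eqref{eq:joint} is the indicator of $\Lambda^{[\rho]}\subset\Gamma$. So, given $\Gamma$, the coordinates outside $\Gamma^{[\rho]}$ have law $\mu$ and are independent of each other and of the rest. Integrating them out leaves the measure
\[
 \lambda(\Gamma,du)=\mathbf 1\{\Lambda^{[\rho]}\subset\Gamma\}\prod_{v\in\Gamma}g_v(u)\prod_{w\in\Gamma^{[\rho]}}\gamma(du_w),\qquad u\in\R^{\Gamma^{[\rho]}} .
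\]
We write $\lambda(\Gamma)$ for its total mass, with $\lambda(\emptyset)=1$. We compare it with products of the probability measure
\[
 \nu=(1-1/J)\,\mu+(1/J)\,\mathcal N(0,1/\kappa).
\]

\begin{lemma}\label{lem:peierls}
The density $D_\Gamma(u)$ of $\lambda(\Gamma,du)$ with respect to $\nu^{\otimes\Gamma^{[\rho]}}$ satisfies
\[
 D_\Gamma(u)\le\beta^{|\Gamma|}e^{2\kappa h(\Gamma)} .
\]
\end{lemma}

\begin{proof}
We may assume $\Lambda^{[\rho]}\subset\Gamma$. For $v\in\Gamma\setminus\Lambda^{[\rho]}$, convexity of the exponential gives
\[
 g_v(u)\le e^{2\delta_1h_v}-1\le(\delta_1/\kappa)\,e^{2\kappa h_v}=(\beta/4)\,e^{2\kappa h_v}.
\]
For the other sites, note that $\sum_{v\in\Lambda^{[\rho]}}U_v(u')=G(u')-\frac12\|u'\|^2$ and $\sum_v\|u'\|_v^2\le J\|u'\|^2$. By \eqref{eq:Udiff}, \eqref{eq:lower} and $\delta_1\le\kappa/(4J)$,
\[
 \prod_{v\in\Lambda^{[\rho]}}g_v(u)\le\exp\Big(2\kappa h(\Lambda^{[\rho]})+\big(\tfrac12-\tfrac34\kappa\big)\|u'\|^2\Big).
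\]
For $|t|>M$ we have $d\gamma/d\nu\le2J\kappa^{-1/2}e^{-(1-\kappa)t^2/2}$. Combining this with the term in $\|u'\|^2$, each site of $\Lambda$ contributes at most $2J\kappa^{-1/2}e^{-\kappa M^2/4}=(\beta/4)^J$. Together these sites contribute at most $(\beta/4)^{|\Lambda^{[\rho]}|}$.

For $|t|\le M$ we have $d\gamma/d\nu\le(1-1/J)^{-1}$. There are at most $J|\Gamma|$ such coordinates, and $(1-1/J)^J\ge1/4$, so they contribute at most $4^{|\Gamma|}$. Multiplying these bounds proves the lemma.
\end{proof}

Call two sites \emph{linked} if their distance is at most $2\rho$. From now on ``connected'' refers to links, and the connected components of a set are its \emph{clusters}. Different clusters have disjoint $\rho$-neighborhoods, so $\lambda(\Gamma,du)$ is the product of the corresponding measures for the clusters of $\Gamma$.

For $\Omega\subset V$, let $Z(\Omega)=\sum_{\Gamma\subset\Omega}\lambda(\Gamma)$, and let $P_\Omega$ be the law $\lambda(\Gamma,du)/Z(\Omega)$ on pairs with $\Gamma\subset\Omega$. For $S\subset\Omega$, say that $\Gamma\subset\Omega$ is \emph{attached} to $S$ if each of its clusters meets $S$. The empty set is attached to every $S$. By the product property, the union of the clusters that meet $S$, together with its values of $u$, has under $P_\Omega$ the law
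\begin{equation}\label{eq:marginal}
 \lambda(\Gamma,du)\,\frac{Z\big(\Omega\setminus(S\cup\Gamma^{[2\rho]})\big)}{Z(\Omega)},\qquad\Gamma\text{ attached to }S .
\end{equation}
Given this part, the rest has law $P_{\Omega\setminus(S\cup\Gamma^{[2\rho]})}$.

\subsection{Keeping track of outliers}

To use Lemma~\ref{lem:peierls} for rejection sampling near $v$, we need a bound on $h(\Gamma)$ for all connected sets containing $v$. This includes sets that reach distant outliers. We compute such a bound during the updates.

A \emph{walk} of length $k$ is a sequence $(v_1,\dots,v_k)$ in $V_\infty$ whose consecutive sites are linked. Repetitions are allowed. Its \emph{load} is $h(\{v_1,\dots,v_k\})$, in which each site is counted once. The walk is \emph{heavy} if, for every $j\le k$, its initial segment of length $j$ has load at least $bj/2$. Let $s_v$ be the largest load of a heavy walk that visits $v$, or $0$ if there is none.

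\begin{lemma}\label{lem:outliers}
For all data and every connected $\Gamma\subset V$ containing $v$,
\begin{equation}\label{eq:animal}
 h(\Gamma)\le s_v+b|\Gamma| .
\end{equation}
The numbers $h_v$ and $s_v$ can be maintained by a procedure that terminates for all data. For data generated by \eqref{eq:model}, its expected cost over the first $N$ updates is at most $C_*DN$, and $\E e^{6\kappa s_v}\le2$.
\end{lemma}

\begin{proof}
Suppose $h(\Gamma)>b|\Gamma|$. Going around a spanning tree gives a cyclic walk of length $k\le2|\Gamma|$ whose set of sites is $\Gamma$. Assign each $h_w$ to one visit to $w$, and subtract $b/2$ at each of the $k$ positions. The resulting numbers have a positive sum. By the cycle lemma, some rotation has nonnegative partial sums: one starts just after a position where the partial sum is smallest. That rotation is a heavy walk, so $s_v\ge h(\Gamma)$. This proves \eqref{eq:animal}.

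Now let the data come from the model. Fix a walk of length $k$ with set of sites $\Gamma$. If it is heavy, then $\hat h(\Gamma)\ge h(\Gamma)\ge bk/2$. By \eqref{eq:moment} and \eqref{eq:parameters},
\begin{align*}
 \E\big[\mathbf 1\{\text{heavy}\}\,e^{6\kappa h(\Gamma)}\big]&\le\E e^{12\kappa\hat h(\Gamma)-3\kappa bk}\le(4J)^{-k},\\
 \mathbb P(\text{heavy})&\le\E e^{12\kappa\hat h(\Gamma)-6\kappa bk}\le(4J)^{-2k}.
\end{align*}
At most $kJ^{k-1}$ walks of length $k$ visit $v$. Hence $\E e^{6\kappa s_v}\le1+\sum_kk4^{-k}\le2$.

It remains to describe the procedure. After a run of Algorithm~\ref{alg:update}, recompute $\bar e_w$ at the sites that were queued, and raise $h_w$ in unit steps as needed. Store the heavy walks in a prefix tree. Each site keeps a list of the stored walks that visit it or end at a site linked to it. When $h_w$ is raised, test the walk $(w)$ and process every walk on the list of $w$. To process a walk, recompute its load, update $s$ along it, and test its one-step extensions. Newly heavy walks are stored and processed in turn.

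This finds every heavy walk. Indeed, consider the shortest initial segment that is not yet stored. Its load has just increased, so it contains $w$. It is therefore either $(w)$ or a one-step extension of a walk on the list of $w$. Heavy walks start in $V_N$ and have length at most $2h(V_N)/b$, so the procedure terminates.

A walk of length $k$ is processed only if it is heavy after the $N$th update. It is processed once when it is stored, and once for each unit increase of $h$ at one of at most $k+J$ fixed sites. Each processing costs at most $C_*k$. By \eqref{eq:moment}, $\E\hat h_w^2\le C_*$. So, by the Cauchy--Schwarz inequality, the expected cost of this walk is at most $C_*k^2(4J)^{-k}$. At most $DNJ^{k-1}$ walks of length $k$ start in $V_N$, so the total is at most $C_*DN$. The recomputations of $\bar e_w$ and the unit steps obey the same bound, by Lemma~\ref{lem:update} and $\E\hat h_w\le C_*$.
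\end{proof}

The update in Theorem~\ref{thm:main} is Algorithm~\ref{alg:update} followed by this procedure.

\subsection{Recursive rejection}

We sample \eqref{eq:marginal} by rejection. To make a proposal, select each site of $\Omega$ independently with probability $1/J$, and let $\Gamma$ be the union of the clusters of selected sites that meet $S$. This can be done by exploring outward from $S$, and $\E|\Gamma|\le|S|\sum_{k\ge0}(J-1)^kJ^{-k-1}=|S|$. A set $\Gamma$ attached to $S$ is proposed with probability
\begin{equation}\label{eq:perc}
 \pi(\Gamma)=J^{-|\Gamma|}(1-1/J)^{|((S\cup\Gamma^{[2\rho]})\cap\Omega)\setminus\Gamma|}\ge(4J)^{-|\Gamma|}\,4^{-|S|/J}.
\end{equation}
These probabilities sum to one, so
\begin{equation}\label{eq:count}
 \sum_{\Gamma\text{ attached to }S}(4J)^{-|\Gamma|}\le4^{|S|/J}.
\end{equation}
The partition functions in \eqref{eq:marginal} are never computed. Algorithm~\ref{alg:cluster} accounts for them by a recursive call.

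\begin{algorithm}[tb]
\While{true}{
\nl Draw $\Gamma\sim\pi$, and draw $u_w\sim\nu$ independently for $w\in\Gamma^{[\rho]}$\;
\nl With probability $D_\Gamma(u)\big/\big(\pi(\Gamma)\,4^{|S|/J}e^{2\kappa t}\big)$ go on; otherwise start a new round\;
\nl Set $S'=(\Gamma^{[2\rho]}\cap\Omega)\setminus S$\;
\nl If $S'=\emptyset$, or if $\textsc{Cluster}(S',\,\Omega\setminus S,\,t+b|\Gamma|)$ returns the empty set, return $(\Gamma,u)$\;
}
\caption{$\textsc{Cluster}(S,\Omega,t)$, for nonempty $S\subset\Omega$}\label{alg:cluster}
\end{algorithm}

One pass through the loop is a \emph{round}. We say that a round \emph{touches} the sites of $(S\cup\Gamma)^{[2\rho]}$, whether or not its proposal is accepted. We represent $\Omega$ by marking the removed sites in an array, and we undo the marks when a recursive call returns. Apart from its recursive call, a round then costs at most $C_*(|S|+|\Gamma|)$.

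\begin{lemma}\label{lem:cluster}
Fix any data and any $v\in\Omega\subset V$. The call $\textsc{Cluster}(\{v\},\Omega,s_v)$, including its recursive calls, has the following properties.
\begin{itemize}
\item[(a)] It halts almost surely, and its output has law \eqref{eq:marginal} with $S=\{v\}$.
\item[(b)] Its expected cost is at most $C_*e^{6\kappa s_v}$. The probability that it touches a site at distance at least $k$ from $v$ is at most $C_*e^{6\kappa s_v}e^{-c_*k}$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of (a)]
A call at depth $j$ has a \emph{history} $\Gamma_0,\dots,\Gamma_{j-1}$, the nonempty proposals that led to it. The history determines its arguments $S_j,\Omega_j,t_j$. With $m=\sum_{i<j}|\Gamma_i|$, we have $t_j=s_v+bm$.

We first check that line~2 uses a number at most one. The set $\Gamma_0$ is connected and contains $v$. Each later proposal is attached to a subset of the $2\rho$-neighborhood of the preceding one. So, for any $\Gamma$ attached to $S_j$, the union $\Gamma_0\cup\dots\cup\Gamma_{j-1}\cup\Gamma$ is either empty, or connected and contains $v$. By \eqref{eq:animal}, $h(\Gamma)\le t_j+b|\Gamma|$. Lemma~\ref{lem:peierls} and \eqref{eq:perc} now give
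\[
 D_\Gamma(u)\le\big(\beta e^{2\kappa b}\big)^{|\Gamma|}e^{2\kappa t_j}\le(4J)^{-|\Gamma|}e^{2\kappa t_j}\le\pi(\Gamma)\,\Xi_j,
 \qquad\Xi_j:=4^{|S_j|/J}e^{2\kappa t_j}.
\]
Thus a round passes line~2 with $(\Gamma,du)$ with probability $\lambda(\Gamma,du)/\Xi_j$.

We prove the claim for all calls that can occur, by induction on $|\Omega_j|$. The recursive call has a smaller region. By induction it halts, and by \eqref{eq:marginal} it returns the empty set with probability
\[
 Z\big(\Omega_j\setminus(S_j\cup\Gamma^{[2\rho]})\big)\big/Z(\Omega_j\setminus S_j).
\]
This ratio equals $1$ when $S'=\emptyset$. So the probability that a round returns $(\Gamma,du)$ is a constant multiple of \eqref{eq:marginal}. The rounds are independent, and each returns the empty set with probability $1/\Xi_j$. Hence the call halts and has the stated law.
\end{proof}

\begin{proof}[Proof of (b)]
A call at depth $j$ makes at most $\Xi_j$ rounds on average. So the expected number of its rounds in which a given $\Gamma$ passes line~2 is at most $\lambda(\Gamma)$. It follows that the expected number of calls with a given history is at most $\prod_{i<j}\lambda(\Gamma_i)$.

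By construction, $\Gamma_i\subset S_i\cup S_{i+1}$, and these sites are absent from $\Omega_{i+2}$. Hence \emph{each site belongs to at most two sets of a history}. With \eqref{eq:animal} this gives $\sum_{i<j}h(\Gamma_i)\le2(s_v+bm)$. By Lemma~\ref{lem:peierls},
\[
 \prod_{i<j}\lambda(\Gamma_i)\le\beta^me^{4\kappa(s_v+bm)}.
\]
We have $|S_0|=1$, and $|S_j|\le J|\Gamma_{j-1}|\le Jm$ for $j\ge1$. In both cases $2^m|S_j|\,\Xi_j\le J\,16^me^{2\kappa(s_v+bm)}$. Since $16\beta e^{6\kappa b}=1/(32J)$, summing over all rounds of all calls gives
\[
 \E\sum_{\text{rounds}}2^m|S_j|\le Je^{6\kappa s_v}\sum_{\text{histories}}(32J)^{-m}.
\]
A history of length $j$ has $m\ge j$, so $(32J)^{-m}\le2^{-j}\prod_{i<j}(16J)^{-|\Gamma_i|}$. Sum first over $\Gamma_{j-1}$. By \eqref{eq:count}, the result is at most $4^{|S_{j-1}|/J}\le4^{|\Gamma_{j-2}|}$, which turns the preceding factor into $(4J)^{-|\Gamma_{j-2}|}$. Continuing down to $\Gamma_0$ leaves at most $4^{1/J}\le2$. Therefore
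\begin{equation}\label{eq:rounds}
 \E\sum_{\text{rounds}}2^m|S_j|\le4Je^{6\kappa s_v}.
\end{equation}
Given that a round takes place, its own expected cost is at most $C_*|S_j|$. This proves the cost bound.

For the last claim, note that $S_j$ lies within distance $2\rho m$ of $v$. Let $k>m$ be an integer. If a round touches a site farther than $2\rho(k+1)$ from $v$, then its proposal contains a self-avoiding walk that starts in $S_j$ and takes $k-m$ steps. This has probability at most
\[
 |S_j|(1-1/J)^{k-m}\le2^m|S_j|(1-1/J)^k .
\]
The same bound holds trivially for $k\le m$. Summing over rounds with \eqref{eq:rounds} completes the proof.
\end{proof}

\subsection{The sampler}

\begin{algorithm}[tb]
\nl Set $\Omega=V$\;
\For{each $v\in S^{[2\rho]}$ that is still in $\Omega$ when its turn comes}{
\nl Draw $(\Gamma,u)$ from $\textsc{Cluster}(\{v\},\Omega,s_v)$, and record $u_w$ for $w\in\Gamma^{[\rho]}$\;
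\nl Remove $\{v\}\cup\Gamma^{[2\rho]}$ from $\Omega$\;
}
\nl Draw $u_w\sim\mu$ independently for each $w\in S^{[\rho]}$ with no recorded value\;
\nl Return $\sqrt\ep\,(\phi_v+(Au)_v)$ for $v\in S$, and erase all marks and records\;
\caption{Exact sample from $p_N^S$}\label{alg:sample}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The claims about the updates are contained in Lemmas~\ref{lem:update} and \ref{lem:outliers}. The sampler is Algorithm~\ref{alg:sample}.

By Lemma~\ref{lem:cluster}(a) and the conditional law stated after \eqref{eq:marginal}, its loop reveals, one at a time, the clusters of a sample from $P_V$ that meet $S^{[2\rho]}$. Suppose $w\in S^{[\rho]}$ has no recorded value. Then $B(w,\rho)\subset S^{[2\rho]}$ contains no open site. So under \eqref{eq:joint}, given what has been revealed, these coordinates are independent with law $\mu$. Hence the values of $u$ on $S^{[\rho]}$ have the correct joint law. They determine $(Au)_v$ for $v\in S$, and the factor $\sqrt\ep$ restores the original units. Each call uses fresh random numbers. This proves (a).

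Given the data, Lemma~\ref{lem:cluster}(b) bounds the expected cost by $C_*\sum_{v\in S^{[2\rho]}}e^{6\kappa s_v}$. By Lemma~\ref{lem:outliers}, the mean of this sum over the data is at most $2C_*J|S|$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decay}]
Fix the data. Run Algorithm~\ref{alg:sample} for $S'$ and, independently, for $S$. The two outputs have law $p_N^S\otimes p_N^{S'}$. Now repeat the run for $S$ with the same random numbers, but start it from the set $\Omega$ and the values of $u$ left by the run for $S'$. As in the preceding proof, the new output and the output for $S'$ have joint law $p_N^{S\cup S'}$.

A run reads and changes $\Omega$ and the values of $u$ only at sites that it touches. So the two runs for $S$ agree unless the two independent runs touch a common site. In that case there are $v\in S^{[2\rho]}$ and $v'\in(S')^{[2\rho]}$ such that the call started at one of them touches a site at distance at least $\dist(v,v')/2$ from its starting site. By Lemma~\ref{lem:cluster}(b), the total variation distance is at most
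\[
 C_*\sum_{v\in S^{[2\rho]}}\ \sum_{v'\in(S')^{[2\rho]}}\big(e^{6\kappa s_v}+e^{6\kappa s_{v'}}\big)\,e^{-c_*\dist(v,v')/2}.
\]
Take expectations using Lemma~\ref{lem:outliers}. Since $\dist(v,v')\ge\dist(S,S')-4\rho$ and balls grow polynomially, the inner sum has mean at most $C_*e^{-c_*\dist(S,S')/4}$. The outer sum has at most $J|S|$ terms.
\end{proof}

\section{Examples}\label{sec:examples}

We check (A3) for three classes of models that satisfy (A1) and (A2). We use the original units. Let $z=x-x'$, with $z_0=0$, and let $a_n,a_n'\in\R^D$ be the model and observation components of $R(x)-R(x')$ at step $n$.

\paragraph{Intermittent full observations.}
Let $f$ be arbitrary, and let $m_n(x)=x$ whenever $n$ is a multiple of a fixed integer $j$. At those steps $\|z_n\|=\|a_n'\|$. At all steps $\|z_n\|\le C\|z_{n-1}\|+K\|a_n\|$. Iterating at most $j-1$ times gives (A3), with a constant independent of $D$ and $N$. No stability of the dynamics is used.

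\paragraph{Systems that can be synchronized by nudging.}
Suppose there are matrices $\mathsf G_n$ of uniformly bounded norm such that the maps $x\mapsto x+\dt\,f(x)-\mathsf G_nm_n(x)$ have a common Lipschitz constant $c<1$. Then
\[
 \|z_{n+1}\|\le c\|z_n\|+\|\mathsf G_n\|\,\|a_n'\|+K\|a_{n+1}\|,\qquad\|z_1\|\le K\|a_1\| .
\]
Young's convolution inequality gives (A3). The algorithm does not need to know the matrices $\mathsf G_n$.

\paragraph{A partially observed Lorenz-96 model with cutoff.}
On a ring with $D$ divisible by $3$, let
\[
 f_i(x)=\big(\operatorname{cut}(x_{i+1})-\operatorname{cut}(x_{i-2})\big)\operatorname{cut}(x_{i-1})-x_i+\mathsf F .
\]
The forcing $\mathsf F$ is any constant. The function $\operatorname{cut}$ is smooth and bounded, has bounded first and second derivatives, and equals the identity on an interval that may be as large as we like. Take $\dt<1$. Following \cite{LSSS}, observe the components with $3\nmid i$, here at every step.

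For the observed components, $z_{n,i}=-a'_{n,i}$. If $3\mid i$, then the nodes $i+1$, $i-1$ and $i-2$ are all observed. With $a_0'=0$, this gives
\[
 |z_{n,i}|\le(1-\dt)|z_{n-1,i}|+C\big(|a'_{n-1,i+1}|+|a'_{n-1,i-1}|+|a'_{n-1,i-2}|\big)+K|a_{n,i}| .
\]
Young's inequality again gives (A3). Both theorems therefore apply, with a noise threshold that depends on $\dt$, $\sigma$ and the cutoff, but not on $D$, $N$ or $\mathsf F$.

\section{Concluding discussion}\label{sec:conclusion}

The linear map is accurate near most sites when the noise is small, and it fails in high dimensions because its local errors are multiplied into one weight. For local, Lipschitz, detectable systems with a fixed time step, we have shown that these errors can be corrected where they occur. The correction is exact, also near outliers where the gaussian approximation is wrong. Below a noise threshold independent of the size of the problem, its expected cost is bounded per site.

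Several questions remain open.
\begin{enumerate}
\item \emph{Continuous time.} Our constants depend on $\dt$. A version uniform in $\dt$ would have to handle the stochastic integrals in the weights, which do not satisfy a pointwise bound such as \eqref{eq:grad}.
\item \emph{Weaker detectability.} Assumption (A3) is global. It would be useful to require it only near an attractor, or to allow it to fail on a set that the true path rarely visits.
\item \emph{Practical constants.} The net search and the parameters in \eqref{eq:parameters} were chosen to make the proof short. Symmetrizing the local factors $e^{-U_v}$, in the spirit of \cite{GLM,LLM}, might reduce the density of open sites and raise the noise threshold. We have not analyzed or tested this.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem{AJ} K.~Anand and M.~Jerrum, \emph{Perfect sampling in infinite spin systems via strong spatial mixing}, SIAM J. Comput. 51 (2022).

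\bibitem{ACDR} C.~Andrieu, N.~Chopin, A.~Doucet, and S.~Rubenthaler, \emph{Perfect simulation for the Feynman--Kac law on the path space}, arXiv:1210.0376.

\bibitem{BCP} A.~Blanca, S.~Cannon, and W.~Perkins, \emph{Fast and perfect sampling of subgraphs and polymer systems}, arXiv:2202.05907.

\bibitem{CCLZ} X.~Chen, Z.~Chen, K.~Liu, and X.~Zhang, \emph{Subquadratic counting via perfect marginal sampling}, arXiv:2604.02235.

\bibitem{DKP} H.~von Dreifus, A.~Klein, and J.~F. Perez, \emph{Taming Griffiths' singularities: infinite differentiability of quenched correlation functions}, Comm. Math. Phys. 170 (1995).

\bibitem{ES} R.~G. Edwards and A.~D. Sokal, \emph{Generalization of the Fortuin--Kasteleyn--Swendsen--Wang representation and Monte Carlo algorithm}, Phys. Rev. D 38 (1988).

\bibitem{FFG} P.~A. Ferrari, R.~Fern\'andez, and N.~L. Garcia, \emph{Perfect simulation for interacting point processes, loss networks and Ising models}, Stochastic Process. Appl. 102 (2002).

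\bibitem{GJ} J.~Glimm and A.~Jaffe, \emph{Quantum Physics: A Functional Integral Point of View}, 2nd ed., Springer, 1987.

\bibitem{GLM} J.~Goodman, K.~K. Lin, and M.~Morzfeld, \emph{Small-noise analysis and symmetrization of implicit Monte Carlo samplers}, Comm. Pure Appl. Math. 69 (2016); arXiv:1410.6151.

\bibitem{Huber} M.~Huber, \emph{Partially recursive acceptance rejection}, arXiv:1701.00821.

\bibitem{LSSS} K.~J.~H. Law, D.~Sanz-Alonso, A.~Shukla, and A.~M. Stuart, \emph{Filter accuracy for the Lorenz 96 model: fixed versus adaptive observation operators}, Physica D 325 (2016).

\bibitem{LLM} A.~Leach, K.~K. Lin, and M.~Morzfeld, \emph{Symmetrized importance samplers for stochastic differential equations}, arXiv:1707.02695.

\bibitem{RvH} P.~Rebeschini and R.~van Handel, \emph{Can local particle filters beat the curse of dimensionality?}, Ann. Appl. Probab. 25 (2015), pp.~2809--2866.

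\bibitem{RvH2} P.~Rebeschini and R.~van Handel, \emph{Phase transitions in nonlinear filtering}, Electron. J. Probab. 20 (2015); arXiv:1401.6450.

\bibitem{SBM} C.~Snyder, T.~Bengtsson, and M.~Morzfeld, \emph{Performance bounds for particle filters using the optimal proposal}, Mon. Weather Rev. 143 (2015).

\bibitem{SW} E.~D. Sontag and Y.~Wang, \emph{Output-to-state stability and detectability of nonlinear systems}, Systems Control Lett. 29 (1997).

\bibitem{TMM} X.~T. Tong, M.~Morzfeld, and Y.~M. Marzouk, \emph{MALA-within-Gibbs samplers for high-dimensional distributions with sparse conditional structure}, SIAM J. Sci. Comput. 42 (2020).

\bibitem{VW12} E.~Vanden-Eijnden and J.~Weare, \emph{Rare event simulation of small noise diffusions}, Comm. Pure Appl. Math. 65 (2012).

\bibitem{VW13} E.~Vanden-Eijnden and J.~Weare, \emph{Data assimilation in the low noise regime with application to the Kuroshio}, Mon. Weather Rev. 141 (2013).

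\end{thebibliography}

\end{document}
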